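\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\def\D{\mathrm{d}}
\def\T{\mathbb{T}}
\def\W{\mathbb{W}}
\def\A{\mathcal{A}}
\def\I{\mathcal{I}}
\def\FA{\mathrm{FA}}
\def\MS{\mathrm{MS}}
\def\KL{\mathrm{KL}}
\def\var{\mathrm{var}}
\def\eps{\varepsilon}

\begin{document}

\title{\bf Minimax Detection of Arbitrary Randomly Placed Objects by a Fixed Camera}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a fixed-camera image of $M$ pixels that may contain a square object of $k$ pixels. The object is placed uniformly at random, and its appearance is arbitrary. Thresholding the background density can be powerless in this problem. Ranking the fit of a patch \emph{across locations} instead bounds the miss probability against every object, without any labeled anomaly. For every known background law with a density, we find the detector that exactly minimizes the expected number of false flags under such a bound. We derive sharp thresholds for the object size in three classes of scenes. They are of order $\log M$ for smooth and for cluttered scenes with independent pixels, and of order $\log^2M$ for homogeneous, weakly dependent Markov scenes. Our main result concerns independent pixels with unknown densities, of smoothness $\beta$ in value and $\gamma$ in space, and $N\ge2$ clean reference frames. For $\log M\le k\le M^\alpha$ with $\alpha<1$, the minimax squared contrast between locations that is needed to detect every object is of order
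\[
\frac{\log M}{k}+\min\bigg\{\Big(\frac{\log M}{Nk}\Big)^{\frac{2}{4+1/\beta}},\ \Big(\frac{\log M}{NMk}\Big)^{\frac{2}{4+1/\beta+2/\gamma}}\bigg\}.
\]
At a fixed miss level, a detector built from two doubly smoothed density estimates attains this rate with $O(M\log M)$ operations per test frame. Without spatial smoothness, two reference frames suffice and one does not.
\end{abstract}

\noindent{\it Keywords:} Anomaly Detection; Background Subtraction; Doubly Smoothed Density Estimation; Minimax Testing; Sharp Threshold.

\section{Introduction}

Fixed cameras watch production lines, roads and underground mines. In each setting, the anomalies that matter most may look unlike anything recorded before. An operator therefore needs to know how often the system raises a false alarm, and also how often it misses an object of unknown appearance.

A standard approach estimates the density $f(x,s)$ of the value $x$ at pixel $s$, and flags regions where this density is low. \citet{zeng} improved the estimation step with a doubly smoothed (DS) estimator, which smooths over both values and locations. On mine surveillance video, their unsupervised method was about as accurate as a detector trained on bounding boxes. Their theory concerns the mean squared error of the density estimate, and it leaves three questions about detection open. Is low density the right criterion? How small an object can be found without knowing its appearance? How many reference frames are needed, and when does spatial smoothing help?

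These questions seem ill posed, since an object could copy the background that it covers. Consider, however, a miner who passes through a laneway. The miner may resemble the wall at one place, but cannot resemble the wall, the floor and the lamp at once. We formalize this by leaving the appearance of the object unrestricted and drawing its position uniformly at random. The variation of $f(x,s)$ in $s$, which is a source of bias in estimation, then becomes the signal for detection. In this model we obtain the following results.

First, there are smooth scenes on which every detector based on the true density map is powerless, whatever the object size (Proposition~\ref{prop:map}). We propose a cross-location (CL) detector, which asks whether a patch fits its own location better than it fits most others. Its miss probability is controlled against every object, under every background law (Lemma~\ref{lem:miss}). For a known background with arbitrary dependence between pixels, a conditional version of this rule is exactly minimax (Theorem~\ref{thm:exact}).

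Second, we find the critical object size, up to a factor $1+o(1)$, for smooth and for cluttered scenes with independent pixels. In smooth scenes one reference frame attains it. We also find a sharp threshold for homogeneous, weakly dependent Markov scenes, where the perimeter of the object takes the place of its area (Theorem~\ref{thm:sharp}).

Third, for independent pixels with unknown H\"older densities, we determine the minimax detection rate in $N$, $M$ and $k$, including the logarithmic factors (Theorem~\ref{thm:rate}). For twice differentiable densities, spatial smoothness improves this rate exactly when $N=o\{(k/\log M)^{5/4}\}$.

Section~\ref{sec:lit} discusses earlier work. Section~\ref{sec:main} presents the model, the detector, the theorems and a fast implementation. Section~\ref{sec:conc} discusses limitations. The longer proofs are in the appendices.

\section{Literature Review}\label{sec:lit}

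Pixelwise kernel density estimation is a classical background model \citep{elgammal}. For any anomaly score, false alarms can be controlled using clean data alone \citep{bates}. Recent work does this for images and for flagged regions \citep{deng,khazem}. Those guarantees do not bound the probability of missing an arbitrary object. Existing bounds on that probability typically use data that contain anomalies \citep{liu}, and none is possible if the anomalous distribution is unrestricted \citep{zhang}.

The theory of spatial scans usually assumes a homogeneous background and a specified departure from it, such as a shift in the mean \citep{ac2011,ac2018,wang,bonnerjee}. Here the background is nonparametric and varies with location, and the object is unrestricted. To our knowledge, neither sharp thresholds nor minimax rates were available for this problem.

Several ingredients have precedents. Image forensics detects a forged region by the absence of a location-specific sensor pattern \citep{chen}, and predicting the relative position of patches is used as a training task for anomaly detectors \citep{yi}. A CL detector can be viewed as a list decoder whose codewords are the locations. Theorem~\ref{thm:exact}(a) uses the Neyman--Pearson argument behind the meta-converse of channel coding \citep{ppv,matthews}. The quantity $U$ below is the umlaut information of \citet{girardi}. They showed that it is the Stein exponent for testing a known i.i.d.\ sequence of pairs against one whose second coordinates are arbitrary and independent of the first. That is the single-window, known-law counterpart of our cluttered case.

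The closest work on unknown densities is likelihood-free hypothesis testing \citep{gerber}, in which an i.i.d.\ sample is assigned to one of two densities known through samples. We borrow their statistic, a difference of squared $L^2$ distances, and the random-sign priors of \citet{ingster}. The product $Nk$ in our rate parallels their trade-off between two sample sizes. Our problem has one test observation per density, an arbitrary alternative, about $M$ overlapping windows, and reference data shared between windows.

\section{Anomaly Detection}\label{sec:main}

Section~\ref{sec:map} states the model and examines density thresholding. Section~\ref{sec:cl} introduces the CL detector. Section~\ref{sec:theory} gives the exact solution and the sharp thresholds, Section~\ref{sec:rate} gives the minimax rate, and Section~\ref{sec:shift} reduces the computational cost.

\subsection{The Density-Map Detector}\label{sec:map}

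Let $\mathbb{S}=\{1,\dots,n\}^2$ be the set of pixels, with $M=n^2$ and pixel values in $[0,1]$. Pixel $s$ is identified with the point $\{s-(\frac12,\frac12)\}/n$ of $\mathbb{D}=[0,1]^2$, and its density is $f_s=f(\cdot,s)$. Let $\W=\{0,\dots,w-1\}^2$ be a window of $k=w^2$ pixels, and let $\T=\{1,\dots,n-w+1\}^2$ be its possible positions. For an image $Y$, write $Y_t=\{Y(t+j)\}_{j\in\W}$ for the patch at $t$, and $Y_{-t}$ for the remaining pixels.

Let $X_0,X_1,\dots,X_N$ be independent clean frames with a common law $P$, called the scene. We observe the reference frames $X_1,\dots,X_N$ and a test frame $Y$. Under the null law $P_0$, we have $Y=X_0$. An \emph{object} is any $y\in[0,1]^{\W}$. Under $P_y$, a position $\tau$ is drawn uniformly from $\T$, independently of all frames, and $Y$ is $X_0$ with the patch at $\tau$ replaced by $y$.

A detector returns a set $\A\subset\T$ of flagged windows, and may be randomized. Its errors are
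\[
\FA=P_0(\A\ne\emptyset),\qquad \MS=\sup_yP_y(\tau\notin\A),\qquad \MS_0=\sup_yP_y(\A=\emptyset).
\]
Clearly $\MS_0\le\MS$. An upper bound on $\MS$ says that the object is also located. A lower bound on $\MS_0$ says that its presence is not even noticed. For lower bounds we may draw $y$ at random, because a supremum dominates an average.

A \emph{density-map detector} uses $Y$ only through the array $\{f_s(Y(s))\}_{s\in\mathbb{S}}$. The sub-image extraction procedure of \citet{zeng} is of this form when its density estimate is exact.

\begin{proposition}\label{prop:map}
Let $g\neq0$ be a smooth function supported in $(0,1/4)$, with $\int g=0$ and $|g|\le1/2$. Let the pixels be independent with
\begin{equation}\label{eq:example}
f(x,s)=1+g(x)+g(x-1/2-s_{(1)}/4).
\end{equation}
Then every density-map detector has $\FA+\MS_0\ge1$, for every $k$.
\end{proposition}

\begin{proof}
Draw the pixels of the object independently from the density $2(1+g)$ on $[0,1/2]$. The restriction of $f_s$ to $[1/2,1]$ is a rearrangement of its restriction to $[0,1/2]$. Hence $f_s(Y(s))$ has the same law whether or not pixel $s$ is covered. By independence, so does the whole density map.
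\end{proof}

Theorem~\ref{thm:sharp} will show that, on this same scene, every object with $C\log M$ pixels can be detected from one reference frame, where $C$ depends on the miss level.

\subsection{The CL Detector}\label{sec:cl}

Density thresholding compares different values at a fixed location. We compare different locations for a fixed patch. Let $S_t(y)$ be any score, computed from the reference frames, for how well the patch $y$ fits the location $t$. Given $\eps\in(0,1)$, let $\mathcal{L}(y)$ be the list of the $\lfloor\eps|\T|\rfloor$ locations with the highest scores, with ties broken in a fixed order. The CL detector is
\begin{equation}\label{eq:cl}
\A=\{t\in\T: t\notin\mathcal{L}(Y_t)\}.
\end{equation}

\begin{lemma}\label{lem:miss}
For every scene and every score, the CL detector has $\MS\le\eps$. This also holds conditionally on the reference frames.
\end{lemma}

\begin{proof}
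The window $\tau$ is unflagged if and only if $\tau\in\mathcal{L}(y)$, and $\tau$ is independent of $\mathcal{L}(y)$.
\end{proof}

The same proof gives the bound $\Lambda\eps$ if, given the appearance and the reference frames, each position has probability at most $\Lambda/|\T|$. In this form it applies to each window inside a larger object of any shape.

Both errors can therefore be certified without labels. Hold out $N_0$ clean frames, and take the smallest level $\widehat\eps$ at which none of them raises an alarm. Exchangeability gives $\FA\le1/(N_0+1)$, and the conditional miss probability is at most the observed number $\widehat\eps$.

Our scores use the DS estimator with projection kernels. Fix a degree $p_0\ge0$. Let $\Pi$ be the orthogonal projection in $L^2[0,1]$ onto the functions that are polynomials of degree at most $p_0$ on each of $J$ equal bins, and let $K_J(x,x')$ be its kernel. Split $\{1,\dots,n\}$ into intervals with lengths in $[b,2b)$, and call their products blocks. Let $\omega$ be the orthogonal projection matrix on $\mathbb{R}^{\mathbb{S}}$ onto the arrays that are, on each block, polynomials of degree at most $p_0$ in each coordinate. Define
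\begin{equation}\label{eq:ds}
\widehat f_s(x)=\sum_{v\in\mathbb{S}}\omega(s,v)\,\frac1N\sum_{i=1}^NK_J\{x,X_i(v)\}.
\end{equation}
The value bandwidth is $1/J$ and the spatial bandwidth is $b/n$. When $b=1$ there is no spatial smoothing.

\subsection{Theoretical Properties}\label{sec:theory}

We begin with a known scene $P$ that has a Lebesgue density. Its pixels may be arbitrarily dependent. Let $p_t(y\mid z)$ be the conditional density of the patch at $t$ given the other pixels. For a fixed $y$, define a random variable and its upper quantiles by
\[
\pi(y)=p_\tau\{y\mid (X_0)_{-\tau}\},\qquad \theta_u(y)=\inf[\,r\ge0:\Pr\{\pi(y)>r\}\le u\,].
\]
Put
\[
\Phi(\eps)=|\T|\int_{[0,1]^{\W}}\int_\eps^1\theta_u(y)\,\D u\,\D y .
\]
Let $\Gamma$ be the smallest constant such that $\var(\sum_t\xi_t)\le\Gamma\sum_t\var(\xi_t)$ under $P_0$ whenever each $\xi_t$ is a bounded function of $Y_t$ and $p_t(Y_t\mid Y_{-t})$. For independent pixels we have $\Gamma\le4k$, since a window overlaps fewer than $4k$ windows. The next theorem is proved in Appendix~A.

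\begin{theorem}\label{thm:exact}
Let $P$ have a density and let $\eps\in(0,1)$. The following statements cover all detectors, including those that know $P$.
\begin{itemize}
\item[(a)] The minimum of $E_0|\A|$ subject to $\MS\le\eps$ is $\Phi(\eps)$. It is attained by flagging $t$ when
\begin{equation}\label{eq:opt}
p_t(Y_t\mid Y_{-t})<\theta_\eps(Y_t),
\end{equation}
with randomization at equality. In particular, this rule has $\FA\le\Phi(\eps)$.
\item[(b)] If $\Phi(\eps)>0$, every detector satisfies $\MS_0\ge\eps(1-\FA)-\{\Gamma/\Phi(\eps)\}^{1/2}$.
\end{itemize}
\end{theorem}

The threshold in \eqref{eq:opt} depends on the observed patch and not on its location. For independent pixels and integer $\eps|\T|$, the minimum in (a) is attained by the CL detector with score $\sum_j\log f_{t+j}(y_j)$. The bound in (b) comes from one distribution of objects that does not depend on the detector. It therefore holds even if unlimited labeled examples from that distribution are supplied.

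To evaluate $\Phi$, define
\[
U=-\log\int\exp\{E\log\pi(y)\}\,\D y,\qquad V=\sup_y\var\{\log\pi(y)\}.
\]
We fix $\eps\in(0,1)$, let $M\to\infty$, and use the following conditions.
\begin{itemize}
\item[(C1)] (\textit{Object Size}) $k\to\infty$, and $k\le M^\alpha$ for a fixed $\alpha<1$.
\item[(C2)] (\textit{Smooth Scene}) The pixels are independent, and $f$ is a fixed continuous function on $[0,1]\times\mathbb{D}$ with $1/B\le f\le B$. Moreover $H(\eps)>0$, where
\[
H(u)=\inf_q\ \big[\text{the $u$-quantile of }\KL\{q\,\|\,f(\cdot,s)\}\text{ for $s$ uniform on }\mathbb{D}\big]
\]
and $q$ ranges over the densities on $[0,1]$.
\item[(C3)] (\textit{Cluttered Scene}) The pixels are independent. Their densities may change with $M$, but lie in a fixed equicontinuous family with $1/B\le f_s\le B$. Moreover $V=o(k^2)$, and
\[
U_f=-\log\int_0^1\exp\Big\{\frac1M\sum_{s\in\mathbb{S}}\log f_s(x)\Big\}\D x
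\]
is bounded away from zero.
\item[(C4)] (\textit{Homogeneous Markov Scene}) The density of $P$ is proportional to $\exp\{\sum\psi(x_s,x_{s'})\}$, summed over the nearest-neighbor pairs of the $n\times n$ torus. The function $\psi$ is fixed, continuous and symmetric, satisfies $|\psi|\le1/32$, and is not of the form $\psi_1(x)+\psi_2(x')$.
\end{itemize}
Condition (C2) is the setting for which the DS estimator was designed. It holds for \eqref{eq:example} and every $\eps$. Indeed, a set of area $\eps$ contains two points whose first coordinates differ by at least $\eps/2$, and by Pinsker's inequality no $q$ is close to both of their densities.

Condition (C3) describes scenes that vary on a finer scale than the object. It holds with probability tending to one if each $f_s$ is drawn independently and uniformly from a fixed finite list of two or more distinct positive continuous densities. In that case the empirical covariance between two different offsets has expected size $O(M^{-1/2})$, so that $E(V)=O(k+k^2M^{-1/2})$. Under (C4), all pixels have the same marginal density.

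The proof of the next theorem is in Appendix~B.

\begin{theorem}\label{thm:sharp}
Assume (C1) and one of (C2), (C3), (C4). Put $\I=kH(\eps)$, $\I=kU_f$ or $\I=U$, respectively, and fix $\eta\in(0,1)$.
\begin{itemize}
\item[(a)] If $\I\ge(1+\eta)\log M$, there is a detector with $\MS\le\eps$ and $\FA\to0$. Under (C2) it can be a CL detector that knows only $B$ and uses one reference frame. Under (C3) the same holds with $N\to\infty$ frames, however slowly $N$ grows. Under (C4) it is the rule \eqref{eq:opt}.
\item[(b)] If $\I\le(1-\eta)\log M$, every detector with $\FA\to0$ has $\liminf\MS_0>\eps$, even if it knows $P$.
\item[(c)] Under (C4), $cw\le U\le Cw$ for positive constants $c$ and $C$ and all large $M$.
\end{itemize}
\end{theorem}

The critical size is thus $\log M/H(\eps)$ in a smooth scene and $\log M/U_f$ in a cluttered scene. The latter depends only on the geometric mean of the background densities. Under (C3) and (C4) the threshold does not involve $\eps$, so the best worst-case miss probability drops from one to zero there. Under (C4) the critical side length is of order $\log M$. An object can imitate the texture of such a scene, but it cannot anticipate the pixels along its border.

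\subsection{Minimax Rate and Bandwidths}\label{sec:rate}

Larger objects can be detected in scenes with much weaker contrast between locations. In that regime the error in estimating $f$ becomes important. Fix $\beta>0$, $\gamma\ge0$ and $B\ge2$.
\begin{itemize}
\item[(C5)] (\textit{H\"older Scene}) The pixels are independent, and each density $f(\cdot,s)$ has H\"older norm of order $\beta$ at most $B$. If $\gamma>0$, each $f(x,\cdot)$ also has H\"older norm of order $\gamma$ at most $B$ on $\mathbb{D}$. If $\gamma=0$, no spatial condition is imposed.
\end{itemize}
The norms include the supremum norm, so $f\le B$. No lower bound on $f$ is required. We measure contrast by
\[
d(t,t')^2=\frac1k\sum_{j\in\W}\|f_{t+j}-f_{t'+j}\|_2^2,\qquad
\kappa_f(\rho)=\max_{t\in\T}\frac{|\{t'\in\T:d(t,t')\le\rho\}|}{|\T|}.
\]
Thus $\kappa_f(\rho)$ is the largest fraction of the scene that looks like a single window, up to contrast $\rho$. Let $\mathcal{F}(\rho,\eps)$ be the class of scenes that satisfy (C5) and $\kappa_f(\rho)\le\eps$. Write $\lambda=\log M$ and
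\begin{equation}\label{eq:rate}
\rho_*^2=\max\bigg[\frac\lambda k,\ \min\bigg\{\Big(\frac{\lambda}{Nk}\Big)^{\frac{2}{4+1/\beta}},\ \Big(\frac{\lambda}{NMk}\Big)^{\frac{2}{4+1/\beta+2/\gamma}}\bigg\}\bigg],
\end{equation}
where the last term is omitted if $\gamma=0$.

Take $p_0\ge\max(\beta,\gamma)$. Let $J$ be the smallest power of two with $J\ge\rho_*^{-1/\beta}$. Let $b$ be the largest power of two with $b\le\max(1,n\rho_*^{1/\gamma})$, and take $b=1$ if $\gamma=0$. Split the reference frames into two nearly equal groups, and compute \eqref{eq:ds} on each. With the resulting estimates $\widehat f^{(1)}$ and $\widehat f^{(2)}$, define
\begin{equation}\label{eq:score}
S_t(y)=\sum_{j\in\W}\Big\{\widehat f^{(1)}_{t+j}(y_j)+\widehat f^{(2)}_{t+j}(y_j)-\int_0^1\widehat f^{(1)}_{t+j}(x)\widehat f^{(2)}_{t+j}(x)\,\D x\Big\}.
\end{equation}
The next theorem is proved in Appendices C and D.

\begin{theorem}\label{thm:rate}
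Assume $\log M\le k\le M^\alpha$ for a fixed $\alpha<1$, and let $\eps,\delta\in(0,1)$. There are constants $C=C(\beta,\gamma,B,p_0)$ and $c=c(\alpha,\beta,\gamma,B,\eps,\delta)>0$ such that the following hold for all large $M$, uniformly in $N$ and $k$.
\begin{itemize}
\item[(a)] If $N\ge2$, the CL detector with score \eqref{eq:score} has $\MS\le\eps$ and $\FA\le C/M$ on every scene in $\mathcal{F}(C\rho_*,\eps)$.
\item[(b)] Every detector has $\sup\FA+\sup\MS_0\ge1-\delta$, where the suprema are over $\mathcal{F}(c\rho_*,\eps)$.
\item[(c)] If $\gamma=0$ and $N=1$, the bound in (b) holds even over $\mathcal{F}(c,\eps)$.
\item[(d)] On every scene with independent pixels, $f\ge1/B$ and $\kappa_f(c\sqrt{\lambda/k})\ge\eps$, every detector has $\MS_0\ge\eps(1-\FA-\delta)$, even if it knows $f$.
\end{itemize}
\end{theorem}

Parts (a) and (b) identify $\rho_*$ as the minimax contrast. Part (c) shows that the requirement $N\ge2$ cannot be dropped when $\gamma=0$. Part (d) shows that $\kappa_f$ describes the difficulty of each individual scene whose densities are bounded below. Whenever $\lambda/k$ dominates in \eqref{eq:rate}, the CL detector matches an oracle on each such scene satisfying (C5), up to a constant factor in contrast.

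For $\beta=\gamma=2$, the three terms in \eqref{eq:rate} are
\[
\frac\lambda k,\qquad \Big(\frac{\lambda}{Nk}\Big)^{4/9},\qquad \Big(\frac{\lambda}{NMk}\Big)^{4/11}.
\]
Without spatial smoothness, the oracle rate $\lambda/k$ requires $N\gtrsim(k/\lambda)^{5/4}$. With it, $NM\gtrsim(k/\lambda)^{7/4}$ is enough. Spatial smoothness improves the order of $\rho_*$ exactly when $N=o\{(k/\lambda)^{5/4}\}$. With more frames it can still reduce the estimation error by a large factor, but it no longer changes the detection rate.

The smoothness need not be known, apart from the upper bound $p_0$. There are $m_0=O\{\log M\log(NM)\}$ pairs of powers of two with $b\le n$ and $J\le2NM^2$, and they include the pair chosen above. Form a list at level $\eps/m_0$ for each pair, and use the union of the lists in \eqref{eq:cl}. Then $\MS\le\eps$. Enlarging a list cannot create a flag, so $\FA\le C/M$ on $\mathcal{F}(C\rho_*,\eps/m_0)$. Here we use that the proof of (a) is uniform in $\eps$.

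\subsection{Random Shift Approximation}\label{sec:shift}

The detector \eqref{eq:cl} compares every patch with every location. A small random sample of locations is enough. Identify $\T$ with a discrete torus with addition $\oplus$, and draw $R=\lceil40\lambda/\eps\rceil$ independent uniform shifts $u_1,\dots,u_R$. Flag $t$ if
\begin{equation}\label{eq:shift}
1+|\{r:S_{t\oplus u_r}(Y_t)\ge S_t(Y_t)\}|>\eps(R+1).
\end{equation}

\begin{corollary}\label{cor:fast}
In the setting of Theorem~\ref{thm:rate}(a), the detector \eqref{eq:shift} has $\MS\le\eps$ on every scene, and $\FA\le(C+1)/M$ on $\mathcal{F}(C\rho_*,\eps/2)$. Once the estimates and the integrals in \eqref{eq:score} are stored, it needs $O(\eps^{-1}M\log M)$ operations per test frame.
\end{corollary}

The proof is at the end of Appendix~C. The cost per frame does not grow with $N$ or $k$.

\section{Conclusion}\label{sec:conc}

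When the position of an object is independent of its appearance, a fixed camera can detect it with no model of anomalies. The useful comparison is between locations for a given patch. This comparison gives a finite-sample bound on misses, an exactly minimax rule for known scenes, and the minimax rate for unknown H\"older scenes with independent pixels.

The results have limits. They do not cover an intruder who adapts its appearance to its position. The reference frames are assumed clean and independent. The optimality results for dependent pixels assume a known scene, and we have not evaluated the detector on real video. The rate for an unknown Markov scene remains open, as does the sharp constant in a cluttered scene with fixed $N$.

\section*{Appendix A: Proof of Theorem~\ref{thm:exact}}

(a) Let $\varphi_t(y,z)$ be the probability that $t$ is not flagged when $Y_t=y$ and $Y_{-t}=z$, averaged over the reference frames and any randomization. Write $\varphi(y)=\varphi_\tau\{y,(X_0)_{-\tau}\}$. Then
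\[
P_y(\tau\notin\A)=E\varphi(y),\qquad E_0|\A|=|\T|\int E[\pi(y)\{1-\varphi(y)\}]\,\D y .
\]
Let $\varphi^*$ correspond to \eqref{eq:opt}, with the probability at equality chosen as a function of $y$ so that $E\varphi^*(y)=\eps$. Then $E[\pi(y)\{1-\varphi^*(y)\}]=\int_\eps^1\theta_u(y)\D u$. Since $(\varphi^*-\varphi)(\pi-\theta_\eps)\ge0$, we have
\[
\pi(1-\varphi)\ge\pi(1-\varphi^*)+\theta_\eps(\varphi^*-\varphi).
\]
The last term has nonnegative mean when $E\varphi(y)\le\eps$. Taking expectations and integrating over $y$ proves (a).

(b) Let $\Theta=\int\theta_\eps(y)\D y$. Markov's inequality gives $\theta_\eps(y)\le E\pi(y)/\eps$, so $\Theta\le1/\eps$. Also $\Theta\ge\Phi(\eps)/|\T|>0$. Draw the object from the density $q=\theta_\eps/\Theta$, and put
\[
\xi_t=\frac{q(Y_t)\,\varphi_t^*(Y_t,Y_{-t})}{p_t(Y_t\mid Y_{-t})},\qquad \bar\xi=\frac1{|\T|}\sum_t\xi_t,
\]
with $\xi_t=0$ when the numerator is zero. If $\varphi_t^*>0$ then $p_t\ge\theta_\eps$, so $0\le\xi_t\le1/\Theta$. Moreover $E_0\bar\xi=\int q(y)E\varphi^*(y)\D y=\eps$. Hence
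\[
\var_0(\bar\xi)\le\frac{\Gamma\eps}{|\T|\Theta}\le\frac{\Gamma}{\Phi(\eps)}.
\]
Let $h(Y)\in[0,1]$ be the probability of no alarm given $Y$. Since $\varphi^*\le1$,
\[
\MS_0\ge\int q(y)E_yh(Y)\,\D y\ge E_0\{\bar\xi h(Y)\}\ge\eps E_0h(Y)-\{\var_0(\bar\xi)\}^{1/2}.
\]
Finally, $E_0h(Y)=1-\FA$. \qed

\section*{Appendix B: Proof of Theorem~\ref{thm:sharp}}

Put $\I(u)=kH(u)$ under (C2), and $\I(u)=\I$ otherwise. Steps 1--3 show that, for every fixed $u\in(0,1)$,
\begin{equation}\label{eq:phi}
\log\Phi(u)=\log M-\I(u)+o(\I).
\end{equation}
Note that (C1) gives $w/n\to0$ and $|\T|/M\to1$.

\smallskip\noindent\textit{Step 1: smooth scenes.} For a probability measure $\mu$ on $[0,1]$, let $h_\mu(s)=\int\log f(x,s)\D\mu(x)$. These functions form a bounded equicontinuous family on $\mathbb{D}$. Let $G_u(\mu)$ be the upper $u$-quantile of $h_\mu(s)$ for $s$ uniform on $\mathbb{D}$.

The law of $h_\mu(s)$ has an interval as its support. Therefore $G_u(\mu)$ is continuous in $u$, and it is the limit of the corresponding quantiles over the grid $\T$. Quantiles are 1-Lipschitz in the supremum norm, so by the Arzel\`a--Ascoli theorem both statements hold uniformly in $\mu$. The same Lipschitz property shows that $G_u$ is weakly continuous in $\mu$.

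Let $\mu_y$ be the empirical measure of the entries of $y$. Uniform continuity gives $\sum_j\log f_{t+j}(y_j)=kh_{\mu_y}(t)+o(k)$, uniformly in $t$ and $y$. Hence $\log\theta_u(y)=kG_u(\mu_y)+o(k)$ uniformly in $y$. By Sanov's theorem and Varadhan's lemma \citep[Theorems 6.2.10 and 4.3.1]{dz}, applied to $k$ independent uniform variables,
\[
\frac1k\log\int\theta_u(y)\D y\ \to\ \sup_\mu\{G_u(\mu)-\KL(\mu\,\|\,\mathrm{Leb})\}=-H(u).
\]
The equality uses $\KL\{\mu\|f(\cdot,s)\}=\KL(\mu\|\mathrm{Leb})-h_\mu(s)$. This formula also shows that $H$ is continuous. For $u'>u$ we have $(u'-u)\int\theta_{u'}\le\Phi(u)/|\T|\le\int\theta_u$. Letting $u'\downarrow u$ after $M\to\infty$ gives \eqref{eq:phi}.

\smallskip\noindent\textit{Step 2: cluttered scenes.} For any scene with $V<\infty$, Chebyshev's inequality gives
\[
\log\theta_u(y)\le E\log\pi(y)+\sqrt{V/u},\qquad
\log\theta_{u'}(y)\ge E\log\pi(y)-\sqrt{2V/(1-u)}
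\]
for all $u'<(1+u)/2$. Consequently
\begin{equation}\label{eq:uv}
\big|\log\Phi(u)-\log|\T|+U\big|\le C_u(1+\sqrt V).
\end{equation}
Under (C3), $E\log\pi(y)=\sum_jE\log f_{\tau+j}(y_j)$. The function $E\log f_{\tau+j}$ differs uniformly from $M^{-1}\sum_s\log f_s$ by $O(w/n)$. Thus $U=kU_f+o(k)$, and \eqref{eq:phi} follows.

\smallskip\noindent\textit{Step 3: Markov scenes.} Changing one neighbor changes the conditional law of a pixel by at most $4\|\psi\|_\infty\le1/8$ in total variation. The Dobrushin interdependence matrix therefore has row and column sums at most $1/2$. Under this condition, \citet[Theorem 2.1]{wu} gives
\begin{equation}\label{eq:poincare}
\var(\xi)\le2\sum_sE\{\var_s(\xi)\}
\end{equation}
for every bounded function $\xi$ of the frame. Here $\var_s$ is the conditional variance given all pixels except $s$.

The conditional density of a patch is $p(y\mid\zeta)$, where $\zeta$ collects the $4w$ adjacent pixels. Neither this function nor the law of $\zeta$ depends on $t$. Changing one entry of $\zeta$ changes $\log p(y\mid\zeta)$ by at most a constant. Hence $V\le Cw$ by \eqref{eq:poincare}. Also $p(y\mid\zeta)\ge e^{-Cw}p(y\mid\zeta_0)$ for any fixed $\zeta_0$, so $U\le Cw$.

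In the definition of $\Gamma$, each $\xi_t$ involves at most $5k$ pixels, and each pixel enters at most $5k$ of the $\xi_t$. Since $E\var_s(\xi_t)\le\var(\xi_t)$, \eqref{eq:poincare} and the Cauchy--Schwarz inequality give $\Gamma\le50k^2$.

To bound $U$ from below, let $\zeta'$ be an independent copy of $\zeta$, and put $r(y)=\{p(y\mid\zeta)p(y\mid\zeta')\}^{1/2}$. Applying Jensen's inequality to $r/\int r$ and integrating over $y$ gives $U\ge E(-\log\int r)$. Choose at least $(w-2)/2$ mutually nonadjacent pixels on one side of the window, avoiding the corners. Given the other pixels of the window, the chosen pixels are independent under both $p(\cdot\mid\zeta)$ and $p(\cdot\mid\zeta')$, with densities bounded above and below.

Consider a chosen pixel whose outside neighbor has value $z$ in $\zeta$ and $z'$ in $\zeta'$. Its two conditional densities $p_1$ and $p_2$ satisfy
\[
1-\int\sqrt{p_1p_2}\ \ge\ c\int(\log p_1-\log p_2)^2\ \ge\ c\,v(z,z'),
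\]
where $v(z,z')$ is the variance of $\psi(x,z)-\psi(x,z')$ for uniform $x$. Integrating first over the chosen pixels gives $\int r\le\exp\{-c\sum v(z,z')\}$. The function $v$ is continuous, and it is not identically zero because $\psi$ is not additive. The marginal density of a pixel is bounded below, so $Ev(z,z')\ge c$. Thus $U\ge cw$. This proves (c), and \eqref{eq:uv} gives \eqref{eq:phi}.

\smallskip\noindent\textit{Step 4: proof of (b).} If $\I\le(1-\eta)\log M$, then $k=O(\log^2M)$ in all three cases, so $\Gamma=M^{o(1)}$. By \eqref{eq:phi} and the continuity of $H$, there is $u>\eps$ with $\Phi(u)\ge M^{\eta/2}$ for large $M$. Theorem~\ref{thm:exact}(b) gives $\liminf\MS_0\ge u$.

\smallskip\noindent\textit{Step 5: proof of (a).} Under (C4), \eqref{eq:phi} gives $\Phi(\eps)\to0$, and Theorem~\ref{thm:exact}(a) applies.

Under (C2) or (C3), use \eqref{eq:ds} with $p_0=0$ and $J=\lfloor(Nb^2)^{1/4}\rfloor$, truncated to $[1/B,B]$. Take $b=\lfloor\sqrt n\rfloor$ under (C2) and $b=1$ under (C3). Let $S_t(y)=\sum_j\log\widehat f_{t+j}(y_j)$ and $p_t(y)=\prod_jf_{t+j}(y_j)$. We claim that
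\[
\Delta=\sup_{t,y}|S_t(y)-\log p_t(y)|=o_p(k).
\]
Fix $\delta>0$, and call $s$ bad if $\|\widehat f_s-f_s\|_\infty>2\delta$. The bias tends to zero uniformly. For large $M$, Hoeffding's inequality bounds the probability that $s$ is bad by $\nu=2J\exp(-2J^2\delta^2)$, which tends to zero. Under (C2) we have $M\nu\to0$, so with high probability no pixel is bad. Under (C3) the bad events are independent, and $k\ge c\log M$ because $U_f\le\log B$. A given window then has at least $\delta k$ bad pixels with probability at most $2^k\nu^{\delta k}=o(1/M)$. In both cases $\Delta\le C\delta k$ with probability tending to one, which proves the claim.

Among lists of its size, $\mathcal{L}(y)$ minimizes $\sum_{t\notin\mathcal{L}}e^{S_t(y)}$. Comparing it with the list based on $p_t(y)$ gives
\[
E_0(|\A|\mid X_1,\dots,X_N)=\int\sum_{t\notin\mathcal{L}(y)}p_t(y)\,\D y\le e^{2\Delta}\,\Phi\big(\lfloor\eps|\T|\rfloor/|\T|\big).
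\]
Apply \eqref{eq:phi} with $u<\eps$ close to $\eps$. The right side tends to zero in probability, so $\FA\to0$. Lemma~\ref{lem:miss} gives $\MS\le\eps$. \qed

\section*{Appendix C: Proofs of Theorem~\ref{thm:rate}(a) and Corollary~\ref{cor:fast}}

By Lemma~\ref{lem:miss}, only $\FA$ needs to be bounded. Put $m(\rho)=\max(1,M\rho^{2/\gamma})$, with $m\equiv1$ if $\gamma=0$. The definition \eqref{eq:rate} and $k\ge\lambda$ give $\rho_*\le1$ and
\begin{equation}\label{eq:balance}
k\rho_*^2\ge\lambda,\qquad kN\,m(\rho_*)\,\rho_*^{4+1/\beta}\ge\lambda,
\end{equation}
with equality in at least one of the two. Put $\mu=1/(Nb^2)$ and $a=J\mu$. Then
\begin{equation}\label{eq:a}
a\le\frac{8}{N\,m(\rho_*)\rho_*^{1/\beta}}\le\frac{8k\rho_*^4}{\lambda}.
\end{equation}

\smallskip\noindent\textit{Step 1: the kernels.} For polynomials of a fixed degree, the maximum over an interval is at most a constant times the root mean square. The same holds over an equispaced grid, uniformly in its size, by equivalence of norms and convergence of Riemann sums. Hence $|K_J|\le CJ$ and $|\omega|\le C/b^2$. These kernels vanish unless their arguments share a bin or a block, and they reproduce polynomials. With $\bar f_s=E\widehat f_s$, Taylor's theorem gives
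\begin{equation}\label{eq:bias}
\|\bar f_s-f_s\|_\infty+\|\Pi f_s-f_s\|_\infty\le C\{J^{-\beta}+(b/n)^\gamma\mathbf{1}(b>1)\}\le C\rho_*.
\end{equation}
For an observation $X$ with density $f_s$, let $Z=K_J(\cdot,X)-\Pi f_s$. Then $EZ=0$ and $\|Z\|_2^2\le CJ$. For $h$ in the range of $\Pi$, we have $\langle Z,h\rangle=h(X)-Eh(X)$, and therefore
\begin{equation}\label{eq:z}
E\langle Z,h\rangle^2\le B\|h\|_2^2,\qquad|\langle Z,h\rangle|\le2\|h\|_\infty .
\end{equation}

\smallskip\noindent\textit{Step 2: decomposition.} Work under $P_0$, fix $t,t'\in\T$, and use the inner product of $(L^2[0,1])^{\W}$. For $j\in\W$ and $r=1,2$, define
\begin{gather*}
e_j=K_J\{\cdot,Y(t+j)\},\qquad D_j=\bar f_{t'+j}-\Pi f_{t+j},\\
\xi^0_j=e_j-\Pi f_{t+j},\qquad \xi^r_j=\widehat f^{(r)}_{t'+j}-\bar f_{t'+j}.
\end{gather*}
The reproducing property gives $S_{t'}(Y_t)=\|e\|^2-\langle D+\xi^1-\xi^0,D+\xi^2-\xi^0\rangle$. Put $Q_t=\|e\|^2-\|\xi^0\|^2$, which does not depend on $t'$. Then
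\begin{equation}\label{eq:dec}
S_{t'}(Y_t)-Q_t=-\|D\|^2-\langle D,\xi^1+\xi^2-2\xi^0\rangle+\langle\xi^0,\xi^1+\xi^2\rangle-\langle\xi^1,\xi^2\rangle .
\end{equation}
The vectors $\xi^0,\xi^1,\xi^2$ are independent. Each has the form $\xi_j=\sum_oG_{jo}Z_o$, where $o$ runs over independent observations. For $\xi^0$, the matrix $G$ is the identity. For a reference group of size $N_r\ge N/3$, it is $G_{j,(i,v)}=\omega(t'+j,v)/N_r$. In all three cases,
\begin{equation}\label{eq:g1}
\|G\|_{\rm op}\le1,\qquad\max_o\sum_j|G_{jo}|\le C.
\end{equation}
For the two reference groups we also have
\begin{equation}\label{eq:g2}
\max_{j,o}|G_{jo}|\le C\mu,\qquad\max_j\sum_oG_{jo}^2\le C\mu.
\end{equation}

\smallskip\noindent\textit{Step 3: linear terms.} Write $\langle D,\xi\rangle=\sum_o\langle Z_o,\sum_jG_{jo}D_j\rangle$, and note that $\|D_j\|_\infty\le C$. By \eqref{eq:z} and \eqref{eq:g1}, the summands are bounded by $C$ and have total variance at most $B\|D\|^2$. Bernstein's inequality gives $|\langle D,\xi\rangle|\le C(\|D\|\sqrt\lambda+\lambda)$ with probability at least $1-2M^{-3}$. On the three resulting events, the linear term in \eqref{eq:dec} is at most $\|D\|^2/2+C\lambda$ in absolute value.

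\smallskip\noindent\textit{Step 4: bilinear terms.} Each of these has the form $\langle\xi,\xi'\rangle$, where $\xi'$ comes from a reference group and is independent of $\xi$. We claim that
\begin{equation}\label{eq:bil}
|\langle\xi,\xi'\rangle|\le Ck\rho_*^2\quad\text{with probability at least }1-CM^{-3}.
\end{equation}
Suppose first that $b=1$. Condition on $\xi$, and note that $\|\xi_j\|_2^2\le CJ$ surely. Then $\langle\xi,\xi'\rangle$ is a sum of $kN_r$ independent centered terms, each bounded by $Ca$, with total variance at most $Cka$. Bernstein's inequality gives the bound $C(\sqrt{ka\lambda}+a\lambda)$, and \eqref{eq:a} yields \eqref{eq:bil}.

For $b>1$ we use the following result of \citet[Theorem 3.3]{glz}. Let $h_{oo'}(X_o,X'_{o'})$ be bounded kernels of independent variables, with mean zero in each argument. For a universal constant $C$ and every $x>0$, with probability at least $1-Ce^{-x}$,
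\[
\Big|\sum_{o,o'}h_{oo'}\Big|\le C(A_1x^{1/2}+A_2x+A_3x^{3/2}+A_4x^2).
\]
Here $A_1^2=\sum Eh_{oo'}^2$ and $A_4=\max\|h_{oo'}\|_\infty$. The number $A_2$ is the supremum of $E\sum h_{oo'}u_o(X_o)v_{o'}(X'_{o'})$ subject to $\sum Eu_o^2\le1$ and $\sum Ev_{o'}^2\le1$. The number $A_3^2$ is the larger of $\sup_{o,z}\sum_{o'}Eh_{oo'}^2(z,X'_{o'})$ and the same expression with the two arguments exchanged.

Take $h_{oo'}=\Omega_{oo'}\langle Z_o,Z'_{o'}\rangle$, where $\Omega=G^\top G'$. By \eqref{eq:g1} and \eqref{eq:g2},
\[
\|\Omega\|_{\rm F}^2\le Ck\mu,\qquad\|\Omega\|_{\rm op}\le1,\qquad\max|\Omega_{oo'}|\le C\mu.
\]
Each row of $\Omega$ has squared norm at most $C\mu$, by the triangle inequality. Each column has squared norm at most $\sum_j(G'_{jo'})^2\le C\mu$. Moreover, \eqref{eq:z} implies $\|E(u_oZ_o)\|_2^2\le B\,Eu_o^2$. It follows that
\[
A_1^2\le Cka,\qquad A_2\le B,\qquad A_3^2\le Ca,\qquad A_4\le Ca.
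\]
With $x=3\lambda$ we obtain the bound $C(\sqrt{ka\lambda}+\lambda+a\lambda^2)$, because $2\sqrt a\lambda^{3/2}\le\lambda+a\lambda^2$. The first two terms are at most $Ck\rho_*^2$. If $\lambda\rho_*^2\le1$, then $a\lambda^2\le8k\rho_*^2$ by \eqref{eq:a}. If $\lambda\rho_*^2>1$, recall that $b>1$ forces $\gamma>0$. The first inequality in \eqref{eq:a} then gives $a\le8\lambda^{1/\gamma+1/(2\beta)}/M$, so $a\lambda^2\le C\lambda$. This proves \eqref{eq:bil}.

\smallskip\noindent\textit{Step 5: conclusion.} Take a union bound over all pairs $(t,t')$. With probability at least $1-C/M$, every pair satisfies
\[
-\tfrac32\|D\|^2-Ck\rho_*^2\ \le\ S_{t'}(Y_t)-Q_t\ \le\ -\tfrac12\|D\|^2+Ck\rho_*^2 .
\]
By \eqref{eq:bias}, $\|D\|$ differs from $\sqrt k\,d(t,t')$ by at most $C\sqrt k\rho_*$. Use the lower bound for the pair $(t,t)$ and the upper bound for the pair $(t,t')$. This shows that
\begin{equation}\label{eq:event}
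S_{t'}(Y_t)\ge S_t(Y_t)\quad\text{implies}\quad d(t,t')\le C\rho_*,\qquad\text{for all }t,t'\in\T.
\end{equation}
If $\kappa_f(C\rho_*)\le\eps$, at most $\lfloor\eps|\T|\rfloor$ locations, including $t$ itself, score at least as high as $t$. Hence $t\in\mathcal{L}(Y_t)$ for every $t$, and $\A=\emptyset$. \qed

\begin{proof}[Proof of Corollary~\ref{cor:fast}]
Under $P_y$, the positions $\tau,\tau\oplus u_1,\dots,\tau\oplus u_R$ are independent and uniform. Their scores at $y$ are therefore exchangeable, which gives $\MS\le\eps$.

On the event \eqref{eq:event}, the count in \eqref{eq:shift} is at most the number of $r$ with $d(t,t\oplus u_r)\le C\rho_*$. This number is binomial with mean at most $\eps R/2$. A flag requires it to exceed $3\eps R/4$. By Chernoff's bound, this has probability at most $e^{-\eps R/20}\le M^{-2}$. Summing over $t$ bounds $\FA$.

For a fixed shift $u$, the difference $(t\oplus u)-t$ takes at most four values. For each of them, the required scores are moving-window sums of one array, whose entries cost $O(1)$ each. Cumulative sums give all these scores in $O(M)$ operations.
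\end{proof}

\section*{Appendix D: Proof of Theorem~\ref{thm:rate}(b)--(d)}

\begin{lemma}\label{lem:low}
Let $\bar P_0$ and $\bar P_t$, $t\in\T'$, be laws with $\KL(\bar P_t\|\bar P_0)\le K_0$, and let $L_t=\D\bar P_t/\D\bar P_0$. Suppose that for each $t$, the variables $L_t$ and $L_{t'}$ are independent under $\bar P_0$ for all but at most $p|\T'|$ indices $t'$, where $p<1$. Then every event $\mathcal{E}$ satisfies
\[
\bar P_0(\mathcal{E})+\frac1{|\T'|}\sum_t\bar P_t(\mathcal{E}^c)\ge1-\frac{2(K_0+1)}{\log(1/p)}-p^{1/4}.
\]
\end{lemma}

\begin{proof}
Let $\widetilde L$ be the average of $L_t\mathbf{1}(L_t\le p^{-1/2})$ over $\T'$. Since $x\log x\ge-1$, the positive part of $\log L_t$ has mean at most $K_0+1$ under $\bar P_t$. Markov's inequality gives $1\ge\bar E_0\widetilde L\ge1-2(K_0+1)/\log(1/p)$. Each summand has second moment at most $p^{-1/2}$, so $\var_0(\widetilde L)\le p^{1/2}$. The left side of the claim is at least $\bar P_0(\mathcal{E})+\bar E_0(\widetilde L\mathbf{1}_{\mathcal{E}^c})\ge\bar E_0\widetilde L-p^{1/4}$.
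\end{proof}

In each application $\mathcal{E}=\{\A\ne\emptyset\}$, and $p=M^{-c_0}$ for a constant $c_0=c_0(\alpha,\beta,\gamma)>0$. The bound is then at least $1-\delta/2$ once $K_0/\lambda$ is a small enough constant and $M$ is large.

\smallskip\noindent\textit{Proof of (d).} Choose $t_0$ such that $\T'=\{t:d(t_0,t)\le c\sqrt{\lambda/k}\}$ has at least $\eps|\T|$ elements. Draw the object from the law of a clean patch at $t_0$. Let $\bar P_0=P_0$, and let $\bar P_t$ be the law of the data when the object is at $t\in\T'$. Bounding $\KL$ by the chi-squared divergence gives $K_0\le Bc^2\lambda$. Likelihood ratios of disjoint windows are independent, so Lemma~\ref{lem:low} applies. Given $\tau\in\T'$, there is thus no alarm with probability at least $1-\FA-\delta$. This proves (d).

\smallskip\noindent\textit{Proof of (b), Step 1: a prior on scenes.} Fix a smooth $g\ne0$ supported in $(0,1)$, antisymmetric about $1/2$, with $|g|\le1$. For a small $\eta>0$, fix a smooth $\chi$ supported in $(0,1)^2$, with $0\le\chi\le1$ and $\chi=1$ on $[\eta,1-\eta]^2$. For constants $0<c_2\le c_1\le1/2$, redefine $J$ and $b$ by
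\[
A=c_2\rho_*,\qquad J=\lfloor(c_1/A)^{1/\beta}\rfloor,\qquad b=\lceil n(A/c_1)^{1/\gamma}\rceil,
\]
with $b=1$ if $\gamma=0$. Then $1/J\le2\rho_*^{1/\beta}$ and $b^2\le4m(\rho_*)$.

Cover the image by cells of $b\times b$ pixels, cutting the last ones at the border. Let $\mathcal{C}(s)$ be the cell of $s$, and let $\chi_s$ be the value at $s$ of $\chi$ rescaled to that cell. With independent uniform signs $\sigma_{\mathcal{C},l}$, put
\[
f^\sigma(x,s)=1+A\chi_s\sum_{l=0}^{J-1}\sigma_{\mathcal{C}(s),l}\,g(Jx-l).
\]
These are densities bounded below by $1/2$. We have $AJ^\beta\le c_1$ and $A(n/b)^\gamma\le c_1$. Hence (C5) holds if $c_1$ is small enough in terms of $g$ and $\chi$.

\smallskip\noindent\textit{Step 2: these scenes have contrast.} Draw $t$ and $t'$ independently and uniformly from $\T$. In a full cell, at most a fraction $8\eta$ of the pixels have $\chi_s\ne1$. Thus, outside an event of probability $C(\eta+b^2/M)$, we have $\|t-t'\|_\infty\ge b$, and $\chi_{t'+j}=1$ for at least half of the offsets $j$.

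Fix such a pair. For every $j$, the pixels $t+j$ and $t'+j$ lie in different cells. The variables
\[
D_l=k^{-1}\big|\{j:\chi_{t'+j}=1,\ \sigma_{\mathcal{C}(t+j),l}\ne\sigma_{\mathcal{C}(t'+j),l}\}\big|
\]
are independent across $l$, lie in $[0,1]$, and have means at least $1/4$. Also $d(t,t')^2\ge A^2\|g\|_2^2J^{-1}\sum_lD_l$. By Chebyshev's inequality, $d(t,t')^2\ge A^2\|g\|_2^2/8$ with probability at least $1-16/J$.

Put $\rho=A\|g\|_2/6$, which is a constant multiple of $\rho_*$. By the triangle inequality, $\kappa_f(\rho)^2$ is at most the fraction of pairs with $d(t,t')\le2\rho$. Markov's inequality gives
\begin{equation}\label{eq:good}
\Pr\{\kappa_{f^\sigma}(\rho)>\eps\}\le C\eps^{-2}(\eta+b^2/M+1/J).
\end{equation}
We choose $\eta$, then $c_1$, then $c_2$, so that this is at most $\delta/4$ for large $M$. The constant $c_2$ will be decreased further below.

\smallskip\noindent\textit{Step 3: the case $k\rho_*^2=\lambda$.} From now on, the pixels of the object are independent and uniform on $[0,1]$. Fix any $\sigma$ with $\kappa_{f^\sigma}(\rho)\le\eps$. Placing the object at $t$ gives divergence at most $CkA^2=Cc_2^2\lambda$ from the null law. Disjoint windows have independent likelihood ratios, so Lemma~\ref{lem:low} proves (b) in this case.

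\smallskip\noindent\textit{Step 4: the case $k\rho_*^2>\lambda$.} Now the second relation in \eqref{eq:balance} is an equality, so $m(\rho_*)\rho_*^{2+1/\beta}<1$. If $\gamma>0$, this gives $\rho_*<M^{-1/(2+1/\beta+2/\gamma)}$. For every $\gamma\ge0$, the ratio $(w+b)^2/M$ is therefore bounded by a negative power of $M$.

Let $\bar P_0$ be the law of all the data under the null, averaged over $\sigma$. Let $\bar P_t$ be the corresponding law with the object at $t$. Both are products over cells. Hence $L_t$ and $L_{t'}$ are independent unless the two windows meet a common cell. For each $t$, this happens for at most a fraction $C(w+b)^2/M$ of the indices $t'$.

We bound $\KL(\bar P_t\|\bar P_0)$ by the chain rule. Reveal first all the data except $Y_t$, which have the same law under both measures. Then reveal the $k$ pixels of $Y_t$ one at a time. Under $\bar P_t$, the next pixel $s$ is uniform. Under $\bar P_0$, the posterior of the signs is a product measure, and the next pixel has conditional density
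\[
1+A\chi_s\sum_l\widehat\sigma_l\,g(Jx-l),\qquad
\widehat\sigma_l=\tanh\Big[\sum_o\operatorname{artanh}\{A\chi_o\,g(JX_o-l)\}\Big].
\]
Here $o$ runs over the at most $(N+1)b^2$ earlier observations in the cell of $s$. This step contributes at most $CA^2J^{-1}\sum_l\bar E_t\widehat\sigma_l^2$ to the divergence.

Under $\bar P_t$ and given $\sigma$, the $X_o$ are independent. Each is uniform or has density $f^\sigma$ at its pixel. Each summand inside the hyperbolic tangent has second moment at most $CA^2/J$. Its mean is also $O(A^2/J)$, because its Lebesgue integral vanishes by antisymmetry. With $\nu=Nb^2A^2/J$, we obtain $\bar E_t\widehat\sigma_l^2\le\min\{1,C(\nu+\nu^2)\}\le C\nu$. Therefore
\[
\KL(\bar P_t\|\bar P_0)\le\frac{CkNb^2A^4}{J}\le Cc_2^4\,kN\,m(\rho_*)\rho_*^{4+1/\beta}=Cc_2^4\lambda .
\]
For small $c_2$, Lemma~\ref{lem:low} shows that the prior mean of $\FA+\MS_0$ is at least $1-\delta/2$. By \eqref{eq:good}, the scenes outside $\mathcal{F}(\rho,\eps)$ contribute at most $\delta/2$ to this mean. This proves (b).

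\smallskip\noindent\textit{Proof of (c).} Use the same prior with $b=1$ and constant amplitude $A=c_2$, and compare two experiments. In the first, the scene is $f^\sigma$ and the object is placed at $\tau$. In the second there is no object, and the scene is $f^\sigma$ with the densities in a uniformly chosen window $\tau$ replaced by $1$.

With one reference frame, the two experiments give the same law for the data. Given $\tau$, they agree outside the window. Inside it, all reference and test pixels are uniform and independent of everything else, because the signs are independent across pixels and average to zero.

In the second experiment, $d(t,t')$ is changed for at most a fraction $8k/|\T|=o(1)$ of the pairs. Hence \eqref{eq:good} holds there too, up to an added $o(1)$. In each experiment the scene lies outside $\mathcal{F}(\rho,\eps)$ with probability at most $\delta/2$, where $\rho$ is now a positive constant. If $a_0$ is the common probability of an alarm, then $\sup\FA\ge a_0-\delta/2$ and $\sup\MS_0\ge1-a_0-\delta/2$. Adding the two bounds proves (c). \qed

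\end{document}
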